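# Uniqueness for Nonlinear Inverse Problems with Jointly Sparse Vector Valued Solutions and the Recovery of Color from Gray Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a function $x$ with $n\ge3$ channels and $d\ge n-1$ variables from one scalar distortion $\varphi\circ x$. The law $\varphi$ is known, real analytic and not constant along any direction, and the channels are finite expansions in a common set of continuous atoms. Under two local conditions on the span of these atoms, we prove that almost every $x$ is determined within this span up to the affine symmetries of $\varphi$. For color images this leads to a dichotomy. If the dictionary is analytic, almost every such image is determined among all equally sparse images by its gray levels and four random color pixels, however large the dimension $k$ of the span. If instead $\varphi$ is constant along a direction, as in the inpainting model of Teschke and Ramlau, at least $k$ color pixels are needed. For bicubic spline images with a small random polynomial perturbation, we also prove Lipschitz stability, with high probability and with a constant polynomial in the resolution.

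**MSC:** 47J06, 94A08, 94A12, 68U10, 14N05

**Keywords:** nonlinear inverse problems, vector valued solutions, joint sparsity, generic uniqueness, color image inpainting

## 1 Introduction

We consider the nonlinear operator equation
$$T(x):=\varphi\circ x=v, \tag{1.1}$$
in which the unknown $x$ has $n$ channels and the datum $v$ has only one. In the main example $x$ is a color image and $v$ is its gray level image. Pointwise, (1.1) is one equation for $n$ unknowns, so any recovery must rest on prior information. Sparsity became a standard prior with the work of Daubechies, Defrise and De Mol [7], and Fornasier and Rauhut [13] treated channels with a joint sparsity pattern. Teschke and Ramlau [21] extended this approach to nonlinear operators and used it to restore color images from gray levels and a few color samples.

Their regularization theorem gives subsequential convergence to a solution of minimal penalty. It does not say whether the data determine the image, or how many color samples this takes. Convergence rate results such as [14] assume a restricted injectivity of the derivative. For total variation colorization [12], exact reconstruction is known for certain piecewise constant images, under geometric conditions on the region where color is given [11]. Linear joint sparse recovery needs at least as many samples as there are active atoms; see [8].

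Uniqueness in (1.1) has been studied for special laws. The choice $\varphi(p)=|p|^2$ leads to phase retrieval [16], to its vector valued version [4], and to the identifiability of sums of squares [3, 18, 19]. These results use the quadratic structure. To our knowledge, there has been no uniqueness theorem for general laws and general dictionaries.

Our main result is such a theorem. Let $\varphi$ be real analytic and not constant along any direction. Let the number of variables be at least $n-1\ge2$, and let the span $V$ of the active atoms satisfy conditions (A1) and (A2) below. Then $\varphi\circ x$ determines almost every $x\in V^n$, within $V^n$, up to an affine symmetry of $\varphi$. For analytic dictionaries, $n+1$ complete samples remove this ambiguity and also make it unnecessary to know the sparsity pattern. Thus the nonlinearity itself carries the missing channels. The excluded laws behave in the opposite way: for them the gray image does not save a single color pixel.

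The proof has two parts. First we examine the linearized equation for nearly constant $x$, at complex points where $\nabla\varphi\circ x$ has a prescribed direction. These points lie close to linear sections of an algebraic variety attached to $V$, and the geometry of those sections does not depend on $\varphi$. Then we use the fact that two solutions for a generic datum yield the same tangent space. This second idea comes from Connelly's work on global rigidity [6] and from the theory of tensor identifiability [5].

Section 2 fixes the setting. Section 3 treats the linearized problem, and Section 4 proves uniqueness. In Section 5 we count complete samples. Section 6 applies the results to color image inpainting and contains the stability estimate.

## 2 Setup of the Problem

### 2.1 Jointly Sparse Expansions

Let $n\ge3$, $d\ge n-1$ and $\Omega=[0,1]^d$. Let $\{\psi_\lambda\}_{\lambda\in\Lambda}$ be a countable family of continuous real functions on $\Omega$. For finite $S\subset\Lambda$ put
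$$V=V_S=\operatorname{span}\big(\{1\}\cup\{\psi_\lambda:\lambda\in S\}\big),\qquad k=\dim V .$$
The elements of $V^n$ are the functions $x=\mathbf g_0+\sum_{\lambda\in S}\mathbf g_\lambda\psi_\lambda$ with coefficients in $\mathbb R^n$. A function is *jointly $k$-sparse* if it lies in some $V_{S'}^n$ with $\dim V_{S'}\le k$.

Points $t_1,\dots,t_m$ are *independent* if the evaluation map $V\to\mathbb R^m$ is onto. We call $V$ *admissible* if:

- **(A1)** every point of $\Omega$ has a neighborhood in which any $n$ distinct points are independent;
- **(A2)** the restriction of $V$ to any nonempty open subset of $\Omega$ has dimension greater than $n(n-1)$.

The dimension in (A2) is then at least $n+4$. For $n=3$ and $d=2$, two families of examples are the following.

- Every $V$ containing the biquadratic polynomials is admissible. This covers tensor product Daubechies wavelets with at least three vanishing moments. The coarsest scaling functions meeting $\Omega$ must be active, and the active wavelets are arbitrary.
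- Let $V$ contain the sines and cosines of three nonzero frequencies, distinct up to sign and not all parallel. Then (A2) is clear. Two nonparallel frequencies map $\Omega$ locally injectively into a sphere in $\mathbb R^4$. A sphere has no three collinear points, so (A1) holds.

### 2.2 The Distortion and Its Symmetries

Let $U\subset\mathbb R^n$ be open and convex, and let $\varphi:U\to\mathbb R$ be real analytic. The operator $T$ is analytic on the open convex set
$$\mathcal U_V=\{x\in V^n:x(\Omega)\subset U\}.$$
"Almost every $x$" refers to Lebesgue measure on this set. We write
$$w_x=\nabla\varphi\circ x,\qquad \mathcal R(x)=\{w_x\cdot h:h\in V^n\},\qquad E(x)=\operatorname{span}\{1,x^1,\dots,x^n\}.$$
Thus $T'(x)h=w_x\cdot h$, the range of $T'(x)$ is $\mathcal R(x)$, and $E(x)^n$ consists of the affine images of $x$.

We call $\varphi$ *degenerate* if $u\cdot\nabla\varphi\equiv0$ for some $u\in\mathbb R^n\setminus\{0\}$. If $\varphi$ is nondegenerate, its gradients on any nonempty open set span $\mathbb R^n$, by analyticity.

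An invertible affine map $R$ is a *symmetry* if $\varphi\circ R=\varphi$ on a nonempty open subset of $U\cap R^{-1}U$. The identity then holds on this whole convex set. The infinitesimal symmetries form the vector space
$$\mathfrak g=\{\xi:\mathbb R^n\to\mathbb R^n\text{ affine}:\ \xi\cdot\nabla\varphi\equiv0\}.$$

**Lemma 1** *Let $\varphi$ be nondegenerate. An element of $\mathfrak g$ that vanishes at $n$ affinely independent points is zero. Moreover, $\dim\mathfrak g\le n(n-1)$.*

*Proof.* Such a field vanishes on a hyperplane, so it equals $l(p)u$ with a nonzero affine function $l$ and $u\in\mathbb R^n$. Then $u\cdot\nabla\varphi\equiv0$, and hence $u=0$. Now take $n$ affinely independent points with $\nabla\varphi\ne0$. Evaluation at these points embeds $\mathfrak g$ in a product of $n$ hyperplanes. □

## 3 Analysis of the Linearized Problem

In this section $V$ is admissible and $\varphi$ is nondegenerate. Choose a basis $1,b_1,\dots,b_{k-1}$ of $V$ and put $\ell=(b_1,\dots,b_{k-1})$. Let $Z_1,\dots,Z_N$ be the irreducible components of the Zariski closure of $\ell(\Omega)$ in $\mathbb C^{k-1}$, and let $\Omega_j=\ell^{-1}(Z_j)$.

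The closed sets $\Omega_j$ cover $\Omega$. Each contains a nonempty open set that meets none of the others, and $\ell(\Omega_j)$ is Zariski dense in $Z_j$. In particular, $Z_j$ is invariant under complex conjugation.

We first fix one component $Z=Z_j$. Put $W=V|_{\Omega_j}$ and $m=\dim W\ge n+4$. The complexification $W_{\mathbb C}$ is the space of affine functions restricted to $Z$, and the projective closure of $Z$ spans a $\mathbb P^{m-1}$. For a finite set $\Gamma\subset Z$, we call $r:\Gamma\to\mathbb C$ a *multiplier* if $r\,W_{\mathbb C}|_\Gamma\subset W_{\mathbb C}|_\Gamma$.

We use three classical facts about an irreducible complex projective variety that spans its ambient space.

1. If its dimension is at least two, a general hyperplane section is irreducible and spans the hyperplane [15, Lecture 18].
2. If it is a curve of degree $e$ in $\mathbb P^r$, a general hyperplane meets it transversally in $e$ points, any $r$ of which are independent [2, Chapter III].
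3. Its degree is at least its codimension plus one. If equality holds and the degree is at least five, it is a rational normal scroll, possibly a cone [10].

**Lemma 2** *For general $y=(y_1,\dots,y_{n-1})\in W_{\mathbb C}^{n-1}$ there is a finite set $\Gamma$ of smooth points of $Z$ such that:*

- *(a) $y=0$ and $dy$ has rank $n-1$ at each point of $\Gamma$;*
- *(b) the functions in $W_{\mathbb C}$ vanishing on $\Gamma$ are the linear combinations of the $y_i$;*
- *(c) every multiplier of $\Gamma$ is constant.*

*Proof.* By (A1), $\ell$ is locally injective. Hence the image of a small cube lies in no variety of dimension less than $d$, and $\dim Z\ge d\ge n-1$.

Suppose that $\dim Z=n-1=d$. We claim that $\deg Z\ge m-n+2$. Otherwise $\deg Z=m-n+1\ge5$, so $Z$ is a scroll. It is then swept out by $(n-2)$-planes, which are the fibers of a rational map $\pi$ to $\mathbb P^1$. We can choose a small closed cube $\Omega'\subset\Omega_j$ on which (A1) applies and whose image avoids any given proper subvariety of $Z$.

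If $d\ge3$, choose $\Omega'$ so that $\pi\circ\ell$ is continuous on it. A continuous map from a cube of dimension at least three to a two-dimensional sphere has an infinite fiber [17, Theorem VI 7]. Any $n$ points of this fiber are dependent, contrary to (A1).

If $d=2$, choose $\Omega'$ so that each point of $\ell(\Omega')$ is smooth and lies on exactly one line of the scroll. This line is real, by conjugation. By invariance of domain, $\ell$ maps the interior of $\Omega'$ onto an open subset of the real surface. This subset contains three collinear points, again contrary to (A1). The claim follows.

By Facts 1 and 2, a general section $\{y=0\}$ therefore contains $m-n+2$ points satisfying (a), any $m-n+1$ of which are independent. If $\dim Z\ge n$, the same conclusion follows from Fact 1. Indeed, the section is then irreducible of positive dimension and spans a $\mathbb P^{m-n}$, and we take general points on it.

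Let $\Gamma$ consist of these points. The restriction $W_{\mathbb C}\to\mathbb C^\Gamma$ has rank $m-n+1$, which gives (b). Its range is a hyperplane $\{\sum_z c_zb(z)=0\}$ with all $c_z\ne0$. For a multiplier $r$, the vector $(c_zr(z))$ is a multiple of $(c_z)$. This gives (c). □

The next lemma moves such sections to points at which the gradient has one fixed direction. We extend $\varphi$ holomorphically near the point $p_0$.

**Lemma 3** *There are $p_0\in U$ and an open ball $B\subset\mathbb C^{k-1}$ with the following property. Every neighborhood of the constant $p_0$ in $W_{\mathbb C}^n$ contains an $x$ with $\dim E(x)=n+1$ such that, for each $p\in U$ sufficiently near $p_0$, some finite set $\Gamma\subset Z\cap B$ satisfies:*

- *(a) $\nabla\varphi(x(z))$ is a nonzero multiple of $\nabla\varphi(p)$ for all $z\in\Gamma$;*
- *(b) every $b\in W_{\mathbb C}$ vanishing on $\Gamma$ equals $l\circ x$ for an affine function $l$ with $l(p)=0$;*
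- *(c) every multiplier of $\Gamma$ is constant.*

*Proof.* On some open subset of $U$, the map $\nabla\varphi/|\nabla\varphi|$ is defined and has constant rank, at most $n-1$. Choose locally a nonvanishing analytic vector field in the kernel of its derivative. Let $c_p(s)$ be the integral curve with $c_p(0)=p$. Then $\nabla\varphi(c_p(s))$ is a nonzero multiple of $\nabla\varphi(p)$, also for small complex $s$.

Let $\mu(p)$ be the dimension of the space of affine functions vanishing on $c_p$. It is upper semicontinuous. Choose $p_0$ where it is minimal, so that it has a constant value $\mu$ near $p_0$. The curve $c=c_{p_0}$ spans an affine space of dimension $\nu=n-\mu\ge1$.

Let $q_1=0$, and let $q_2,\dots,q_n$ be the unit vectors of $\mathbb C^{n-1}$. Choose $y$ so that Lemma 2 applies to each $y-q_i$. Call the resulting sets $\Gamma_i$, and let $B$ contain all of them.

For general small real $s_1,\dots,s_\nu$, the points $p_i=c(s_i)$ span a hyperplane of the affine hull of $c$, and this hyperplane is transversal to $c$ at every $p_i$. To see this, fix $i$. The determinant of $c'(s_i)$ and the vectors $c(s_l)-c(s_i)$, $l\ne i$, is an analytic function that is not identically zero.

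Add points $p_{\nu+1},\dots,p_n$ near $p_0$ so that $p_1,\dots,p_n$ span a hyperplane $\Pi\subset\mathbb R^n$ not containing $c$. Then $\Pi$ is transversal to $c$ at $p_1,\dots,p_\nu$. Put
$$x_*=p_1+\sum_{i=1}^{n-1}y_i\,(p_{i+1}-p_1),\qquad \Gamma_*=\Gamma_1\cup\dots\cup\Gamma_\nu .$$
The function $x_*$ equals $p_i$ on $\Gamma_i$, and it can be made arbitrarily close to the constant $p_0$.

By Lemma 2(b), the functions vanishing on $\Gamma_*$ are the affine functions of $y$ that vanish at $q_1,\dots,q_\nu$. They form a space of dimension $\mu$.

Let $r$ be a multiplier of $\Gamma_*$. It has a constant value $r_i$ on each $\Gamma_i$. Take $b\notin\operatorname{span}\{1,y_1,\dots,y_{n-1}\}$ and $\tilde b\in W_{\mathbb C}$ with $\tilde b=rb$ on $\Gamma_*$. Each $\tilde b-r_ib$ lies in that span, so the $r_i$ agree. Thus $r$ is constant.

Now consider the equation $x(z)=c_p(s)$. At $x=x_*$, $p=p_0$, $z\in\Gamma_i$ and $s=s_i$, its derivative in $(z,s)$ is onto, by Lemma 2(a) and transversality. By the implicit function theorem, $\Gamma_*$ deforms continuously into a set $\Gamma(x,p)\subset Z\cap B$ that $x$ maps into the complexified curve $c_p$. This gives (a).

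Let $(x,p)$ be near $(x_*,p_0)$, with $\dim E(x)=n+1$. The functions vanishing on $\Gamma(x,p)$ form a space of dimension at most $\mu$, by semicontinuity. This space contains the $\mu$-dimensional space of all $l\circ x$ with $l$ vanishing on $c_p$. Hence the two spaces coincide, which gives (b).

The subspaces $W_{\mathbb C}|_{\Gamma(x,p)}$ therefore have the same dimension as $W_{\mathbb C}|_{\Gamma_*}$, and they converge to it as $(x,p)\to(x_*,p_0)$. The dimension of the space of multipliers is upper semicontinuous under this convergence. This gives (c). □

**Lemma 4** *For all $x\in\mathcal U_V$ outside the zero set of a nonzero analytic function, the following holds on $\Omega_j$. We have $\dim E(x)=n+1$, and every linear map $A:W\to W^n$ with*
$$w_x\cdot(Ab-b\,A1)=0\qquad(b\in W) \tag{3.1}$$
*has the form*
$$Ab=u\,b+\xi_b\circ x, \tag{3.2}$$
*where $u\in\mathbb R^n$ and $b\mapsto\xi_b$ is a linear map into $\mathfrak g$.*

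*Proof.* The maps (3.2) solve (3.1). If $\dim E(x)=n+1$, they form a space of dimension $n+m\dim\mathfrak g$. We must show that generically there are no further solutions.

Take a ball $\mathcal N$ about $p_0$ in $W_{\mathbb C}^n$ so small that $\nabla\varphi(x(z))$ is defined for $x\in\mathcal N$ and $z\in Z\cap B$. Let $x\in\mathcal N$ be as in Lemma 3. Suppose that a complex linear map $A$ satisfies (3.1) on $Z\cap B$.

Fix $p$ near $p_0$ and put $a=\nabla\varphi(p)$. By Lemma 3(a), $a\cdot Ab=b\,(a\cdot A1)$ on $\Gamma$. Hence $a\cdot A1$ is a multiplier, with a constant value $\kappa(p)$. By Lemma 3(b),
$$a\cdot Ab-\kappa(p)b=l_{b,p}\circ x,\qquad l_{b,p}(p)=0 . \tag{3.3}$$

Choose $b_0\notin E(x)$ and a linear functional $\theta$ that vanishes on $E(x)$ and has $\theta(b_0)=1$. Applying $\theta$ to (3.3) gives $\kappa(p)=a\cdot u$, where $u=\theta(Ab_0)$ does not depend on $p$. Thus
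$$\nabla\varphi(p)\cdot(Ab-ub)=l_{b,p}\circ x .$$
The gradients span $\mathbb C^n$, so $Ab-ub=\xi_b\circ x$ with $\xi_b$ affine. Since $\dim E(x)=n+1$, we get $\nabla\varphi(p)\cdot\xi_b=l_{b,p}$. Evaluation at $p$ shows that $\xi_b\in\mathfrak g\otimes\mathbb C$.

For this $x$, the linear system (3.1) on $Z\cap B$ thus has a kernel of dimension at most $n+m\dim\mathfrak g$. This bound is certified by a nonzero minor $\Delta(x;z_1,\dots,z_M)$ with $z_i\in Z\cap B$.

The minor is holomorphic in $x\in\mathcal N$. Its Taylor coefficients at the constant $p_0$ are *polynomials* in $z_1,\dots,z_M$, because $x(z)-p_0$ is affine in $z$. One of these polynomials does not vanish on $Z^M$. It therefore does not vanish on the Zariski dense subset $\ell(\Omega_j)^M$.

Hence, for suitable $t_i\in\Omega_j$, the function $x\mapsto\Delta(x;\ell(t_1),\dots,\ell(t_M))$ is a nonzero real analytic function on $\mathcal U_V$. Off its zero set, the required bound on the kernel holds on $\Omega_j$. The condition $\dim E(x)=n+1$ is ensured by one more nonzero minor. □

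We now put the components together.

**Proposition 5** *There is an open set $\mathcal O\subset\mathcal U_V$ of full measure such that every $x\in\mathcal O$ has $\dim E(x)=n+1$ and satisfies:*

- *(a) $\ker T'(x)=\{\xi\circ x:\xi\in\mathfrak g\}$;*
- *(b) if a function $f$ satisfies $fV\subset\mathcal R(x)$, then $f=u\cdot w_x$ for a unique $u\in\mathbb R^n$.*

*Proof.* Join $i$ and $j$ if $\Omega_i\cap\Omega_j$ is infinite. This graph is connected, because no finite set disconnects $\Omega$. For each joined pair, (A1) provides $n$ independent points in $\Omega_i\cap\Omega_j$.

Define $\mathcal O$ by requiring that $x$ avoid the zero sets of Lemma 4 for all $j$, and that at each of these $n$-tuples the values of $x$ be affinely independent and the values of $w_x$ linearly independent. The values of $x$ at an $n$-tuple can be prescribed freely near a constant. So these requirements exclude only proper analytic subsets.

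(a) Let $w_x\cdot h=0$. On $\Omega_j$ apply Lemma 4 to $Ab=\theta(b)h$, where $\theta$ is a nonzero functional with $\theta(1)=0$. For $b=1$, (3.2) shows that the constant field $-u$ lies in $\mathfrak g$, so $u=0$. Hence $h=\xi_j\circ x$ on $\Omega_j$ with $\xi_j\in\mathfrak g$. For a joined pair, $\xi_i-\xi_j$ vanishes at $n$ affinely independent points. By Lemma 1, all $\xi_j$ agree. The reverse inclusion is clear.

(b) On $\Omega_j$ choose a linear $A$ with $w_x\cdot Ab=fb$. Then (3.1) holds, so $f=u_j\cdot w_x$ on $\Omega_j$. For a joined pair, $u_i-u_j$ is orthogonal to $n$ independent values of $w_x$. Hence all $u_j$ agree. Uniqueness follows from (a), since $\mathfrak g$ contains no nonzero constant field. □

As $\mathcal O$ is dense, we have
$$\dim\mathcal R(x)\le nk-\dim\mathfrak g\quad\text{on }\mathcal U_V,\qquad\text{with equality on }\mathcal O. \tag{3.4}$$

## 4 Uniqueness of the Solution

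The following lemma is an analytic version of an argument in [6]. It says that a second solution for a generic datum persists under perturbation.

**Lemma 6** *Let $V$ and $V'$ be finite dimensional spaces of continuous functions on $\Omega$. For almost every $x\in\mathcal U_V$ and every $x'\in\mathcal U_{V'}$ with $T(x')=T(x)$, there is an analytic map $H$ from a neighborhood of $x$ into $\mathcal U_{V'}$ with $H(x)=x'$ and $T\circ H=T$.*

*Proof.* The zero set of the analytic function $\|T(x)-T(x')\|_{L_2}^2$ is a countable union of analytic submanifolds of $\mathcal U_V\times\mathcal U_{V'}$. By Sard's theorem, almost every $x$ is a regular value of the projections of all these manifolds to $\mathcal U_V$. A local section through $(x,x')$ gives $H$. □

**Theorem 7** *Let $n\ge3$ and $d\ge n-1$. Let $V$ be admissible, and let $\varphi$ be real analytic and nondegenerate. Then, for almost every $x\in\mathcal U_V$, every $x'\in\mathcal U_V$ with $\varphi\circ x'=\varphi\circ x$ has the form*
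$$x'=R\circ x$$
*for a symmetry $R$ of $\varphi$. Moreover, $T'(x')$ has the maximal rank $nk-\dim\mathfrak g$.*

*Proof.* Take $x\in\mathcal O$ as in Lemma 6, and let $H$ be defined on a ball in $\mathcal O$. From now on $x$ varies in this ball. We show that $H(x)$ is always the image of $x$ under a symmetry.

*Step 1: the first derivative.* Differentiating $T\circ H=T$ gives
$$w_{H(x)}\cdot H'(x)h=w_x\cdot h\qquad(h\in V^n). \tag{4.1}$$
Thus $\mathcal R(x)\subset\mathcal R(H(x))$, and (3.4) forces equality. This proves the assertion about the rank.

Proposition 5(b) now applies to each component of $w_{H(x)}$. Hence $w_{H(x)}=Pw_x$ for a matrix $P=P(x)$. If $P$ were singular, $\mathcal R(H(x))$ would have dimension at most $(n-1)k$. This is impossible, since $\dim\mathfrak g<k$ by Lemma 1 and (A2).

Put $C=(P^{\mathsf T})^{-1}$. By (4.1) and Proposition 5(a),
$$H'(x)h=Ch+\Theta(h)\circ x,\qquad \Theta(h)=C\xi_h,\quad \xi_h\in\mathfrak g . \tag{4.2}$$
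Both $C$ and $\Theta$ are uniquely determined by linear equations, so they depend analytically on $x$.

*Step 2: the second derivative.* Let $\Theta_1(h)$ be the linear part of the affine map $\Theta(h)$, and put $M(h)=C'(x)[h]-\Theta_1(h)$. Differentiating (4.2) in a direction $\tilde h$ gives
$$H''(x)[h,\tilde h]\equiv C'(x)[\tilde h]\,h+\Theta_1(h)\tilde h\pmod{E(x)^n}.$$
The symmetry of $H''$ therefore yields
$$M(\tilde h)h\equiv M(h)\tilde h\pmod{E(x)^n}.$$
Take $h=ab$ and $\tilde h=\tilde a\tilde b$, where $a,\tilde a\in\mathbb R^n$, $b,\tilde b\in V$ and $\tilde b\notin E(x)+\mathbb Rb$. Such a $\tilde b$ exists because $k\ge n+4$. It follows that $M(ab)\tilde a=0$, and hence $M=0$.

By (4.2), the derivative of $H(x)-C(x)x$ now takes its values in the constant functions. Consequently
$$H(x)=x_0+G(x)\circ x, \tag{4.3}$$
where $x_0\in V^n$ is fixed, $G(x)$ is an invertible affine map, and $G'(x)[h]=\Theta(h)$. In particular, $G'(x)$ has rank at most $\dim\mathfrak g\le n(n-1)$.

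*Step 3: the function $x_0$ is constant.* Fix an $x$ near which the rank of $G'$ is constant. Such points are dense. The level set of $G$ through $x$ is locally a manifold, whose tangent space $Y$ has codimension at most $n(n-1)$.

Call $t\in\Omega$ *regular* if evaluation at $t$ maps $Y$ onto $\mathbb R^n$. For any other $t$, a functional $h\mapsto a_t\cdot h(t)$ with $a_t\ne0$ vanishes on $Y$. Independent points give independent functionals. By (A2), the regular points are therefore dense.

Put $R_t=x_0(t)+G(x)$. If $t$ is regular, the values at $t$ of the functions in the level set fill a neighborhood of $x(t)$. By (4.3), $\varphi\circ R_t=\varphi$ there, so $R_t$ is a symmetry. For arbitrary $t$, the open set $U\cap R_t^{-1}U$ contains $x(t)$. Passing to the limit along regular points shows that every $R_t$ is a symmetry.

For $t'$ near $t$ and all $q$ near $H(x)(t)$, it follows that
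$$\varphi\big(q+x_0(t')-x_0(t)\big)=\varphi(q).$$
Choose $n$ such points $q$ with independent gradients. The inverse function theorem gives $x_0(t')=x_0(t)$ for $t'$ near $t$. Hence $x_0$ is constant, and we absorb it into $G$.

Now $H(x)=G(x)\circ x$ on the whole ball, and $G(x)$ is a symmetry for a dense set of $x$. The same passage to the limit shows that it is a symmetry for every $x$ in the ball. □

## 5 The Number of Complete Samples

A *complete sample* is a value $x(t)\in\mathbb R^n$. If $V$ is known, Theorem 7 shows that complete samples at any $n+1$ independent points suffice for almost every $x$. Indeed, the sampled values are then affinely independent, and they force $R$ to be the identity.

For analytic dictionaries the same number suffices when the sparsity pattern is unknown. Also, only finitely many values of $v$ are needed. The last step of the proof is the dimension count behind the finite witness theorem of [1].

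**Theorem 8** *In addition to the assumptions of Theorem 7, let all atoms $\psi_\lambda$ be real analytic in the interior of $\Omega$. For almost every $x\in\mathcal U_V$ and almost every choice of points $s_1,\dots,s_{nk+1},t_1,\dots,t_{n+1}$, the data*
$$\varphi(x(s_i))\quad(1\le i\le nk+1),\qquad x(t_i)\quad(1\le i\le n+1)$$
*determine $x$ among all jointly $k$-sparse functions with values in $U$. If $\mathfrak g=\{0\}$, one complete sample suffices.*

*Proof.* There are countably many spaces $V'=V_{S'}$ with $\dim V'\le k$. Take $x\in\mathcal O$ such that Lemma 6 applies to all of them.

Let $x'\in\mathcal U_{V'}$ satisfy $T(x')=T(x)$. As in (4.1), the range of $T'(x')$ on $(V')^n$ contains $\mathcal R(x)$. Hence its kernel has dimension at most $\dim\mathfrak g$.

For almost every $t_1,\dots,t_n$, the values $x(t_i)$ are affinely independent. Suppose that $x'$ agrees with $x$ at these points. By Lemma 1, the functions $\xi\circ x'$ with $\xi\in\mathfrak g$ form a space of dimension $\dim\mathfrak g$. They therefore make up the whole kernel, and no nonzero one vanishes at all of $t_1,\dots,t_n$.

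Thus $T$, together with these $n$ evaluations, is an immersion at $x'$, and $x'$ is an isolated solution in $(V')^n$. There are consequently only countably many solutions in all. Each solution other than $x$ differs from $x$ almost everywhere, by analyticity. So almost every $t_{n+1}$ excludes all of them. If $\mathfrak g=\{0\}$, then $T$ alone is an immersion at $x'$, and $t_1,\dots,t_n$ are not needed.

It remains to replace $T(x)$ by $M=nk+1$ of its values. Fix $V'$, and consider all $(x',s_1,\dots,s_M)$ with interior points $s_i$ such that $T(x')\ne T(x)$ but the two functions agree at every $s_i$. This set is a countable union of analytic manifolds. For fixed $x'$, each $s_i$ lies in the zero set of a nonzero analytic function. The set therefore has dimension at most
$$nk+(d-1)M<dM .$$
Its projection to $\Omega^M$ is a null set, and so is the union of these projections over all $V'$. □

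For degenerate laws, the scalar datum saves no complete sample.

**Proposition 9** *Let $\varphi$ be degenerate. No $x\in\mathcal U_V$ is determined in $\mathcal U_V$ by $\varphi\circ x$ and fewer than $k$ complete samples.*

*Proof.* Let $u\cdot\nabla\varphi\equiv0$ with $u\ne0$. Some nonzero $b\in V$ vanishes at all sampling points. For small $\epsilon$, the function $x+\epsilon ub$ has the same data as $x$. □

Complete samples at $k$ independent points determine $x\in V^n$ without any use of $\varphi\circ x$, so this bound is exact.

## 6 Application to Color Image Inpainting

Let $n=3$ and $d=2$. For analytic dictionaries and admissible patterns, Theorem 8 and Proposition 9 give an alternative that covers every analytic gray level law. Either four random color pixels suffice for almost every image, or at least $k$ color pixels are necessary for every image.

As an example, take $U=(0,1)^3$ and
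$$\varphi(p)=f(\eta_1p_1^\gamma+\eta_2p_2^\gamma+\eta_3p_3^\gamma),\qquad \eta_i>0,\quad\gamma>0,$$
with $f$ analytic and nonconstant. The model of [21] is the case $\gamma=1$, which is degenerate. Every $\gamma\ne1$ gives a nondegenerate law. If $\gamma\notin\{1,2\}$, the functions $p_i^{\gamma-1}$ and $p_i^{\gamma-1}p_j$ are linearly independent, so $\mathfrak g=\{0\}$. One color pixel then suffices. This includes the usual power law model for the luminance of gamma encoded colors, with $\gamma=2.2$.

We turn to noisy data. Let $Q$ be the 16-dimensional space of bicubic polynomials. Let $\mathcal S_J$ consist of the continuous functions that are bicubic on every dyadic square of side $2^{-J}$. This space contains all tensor product cubic spline wavelet expansions of that resolution, whatever their sparsity pattern.

Fix a compact box $K\subset U$, and let $t_1,\dots,t_4$ be the corners of $\Omega$. We quantify genericity by a small random perturbation, in the spirit of smoothed analysis [20].

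**Theorem 10** *Let $\varphi$ be real analytic and nondegenerate. There are $C,\beta>0$, depending only on $\varphi$ and $K$, with the following property. Let $0<\sigma,\epsilon<1$, and let the values of $\bar x\in\mathcal S_J^3$ have distance at least $\sigma$ from the complement of $K$. Put $x=\bar x+\sigma r$, where $r$ is uniformly distributed in the unit ball of $(Q^3,\|\cdot\|_\infty)$. Then, with probability at least $1-\epsilon$, every $x'\in\mathcal S_J^3$ with values in $K$ satisfies*
$$\|x'-x\|_\infty\le L\Big(\|T(x')-T(x)\|_{L_2}^2+\sum_{i=1}^4|x'(t_i)-x(t_i)|^2\Big)^{1/2},\qquad L=C\Big(\frac{2^J}{\sigma\epsilon}\Big)^{\beta}. \tag{6.1}$$

*Proof.* Let $\mathcal P=\{X\in Q^3:X(\Omega)\subset K\}$, a compact semialgebraic set. Fix a norm on affine maps. For $X\in\mathcal P$, let $\kappa(X)$ be the largest number in $[0,1]$ such that
$$\kappa(X)\operatorname{dist}_\infty\big(X',E(X)^3\big)\le\|T(X')-T(X)\|_{L_2}\qquad\text{for all }X'\in\mathcal P, \tag{6.2}$$
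$$\kappa(X)\,|R|\le\max_{t\in e}|R(X(t))|\qquad\text{for all affine }R\text{ and all edges }e\text{ of }\Omega . \tag{6.3}$$

We first show that $\kappa>0$ almost everywhere. For almost every $X$, the functions $1,X^1,X^2,X^3$ form a basis of the cubics on each edge. This gives (6.3) with a positive constant.

For (6.2), apply Theorem 7 to the admissible space $Q$. For almost every $X$, the fiber of $T$ through $X$ lies in $E(X)^3$, and $T'$ has maximal rank at each of its points. By the constant rank theorem, near each such point the distance to the fiber is at most a multiple of $\|T(X')-T(X)\|_{L_2}$. Compactness of $\mathcal P$ gives (6.2) with a positive constant.

The function $\kappa$ is globally subanalytic. We use three standard properties of this class [9, 22]:

- a function is continuous off a closed set of lower dimension;
- a positive function of one variable $\rho$ is at least $c\rho^b$ for small $\rho>0$;
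- the $\rho$-neighborhood of a bounded set of lower dimension has volume $O(\rho)$.

Choose a compact subanalytic set $\Sigma$ of lower dimension off which $\kappa$ is continuous and positive. Apply the second property to the minimum of $\kappa$ on $\{X\in\mathcal P:\operatorname{dist}(X,\Sigma)\ge\rho\}$. The third property then gives, for some $a>0$,
$$\operatorname{vol}\{X\in\mathcal P:\kappa(X)\le\tau\}\le C\tau^a . \tag{6.4}$$

For a dyadic square $I$ of side $2^{-J}$, let $X_I$ be the restriction of $x$ to $I$, rescaled to $\Omega$. In the monomial basis, the affine map $r\mapsto X_I$ is triangular with determinant $\sigma^{48}2^{-144J}$. By (6.4), the probability that $\kappa(X_I)\le\tau$ for some $I$ is at most $C\sigma^{-48}2^{146J}\tau^a$.

The four corner colors have a joint density bounded by $C\sigma^{-12}$. The argument for (6.4) also applies to the volume of the tetrahedron that they span. After decreasing $a$ if necessary, this volume exceeds $\tau$ except with probability $C\sigma^{-12}\tau^a$.

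Choose $\tau=c(\sigma\epsilon2^{-J})^{146/a}$ with $c$ small. Then, with probability at least $1-\epsilon$, all $\kappa(X_I)$ and the volume of the tetrahedron exceed $\tau$.

Put $\Delta=\|T(x')-T(x)\|_{L_2}$. By (6.2) and rescaling, there are affine maps $R_I$ with
$$|x'-R_I\circ x|\le2^J\Delta/\tau\qquad\text{on }I .$$
If $I$ and $I'$ share an edge, (6.3) gives $|R_I-R_{I'}|\le2^{J+1}\Delta/\tau^2$. Any two squares are joined by at most $2^{J+1}$ such steps. Hence a single affine map $R$ satisfies
$$\|x'-R\circ x\|_\infty\le C4^J\Delta/\tau^2 .$$
Evaluation at the corners gives
$$|R-\mathrm{id}|\le C\tau^{-1}\Big(4^J\Delta/\tau^2+\sum_i|x'(t_i)-x(t_i)|\Big).$$
The last two estimates prove (6.1). □

This yields a linear convergence rate for the inpainting functional of [21], restricted to spline images and with color prescribed at four pixels. Let $\Psi\ge0$ be any continuous penalty on $\mathcal S_J^3$, for instance the joint sparsity measure $\sum_\lambda\omega_\lambda\|\mathbf g_\lambda\|_q$ with respect to a basis.

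**Corollary 11** *Let $x$ satisfy (6.1), and let the data obey $\|v^\delta-T(x)\|_{L_2}^2+\sum_i|c_i^\delta-x(t_i)|^2\le\delta^2$. If $0<\alpha\le\delta^2$, then every minimizer $x_\alpha^\delta$ of*
$$\|T(x')-v^\delta\|_{L_2}^2+\sum_{i=1}^4|x'(t_i)-c_i^\delta|^2+2\alpha\Psi(x')$$
*over the $K$-valued elements of $\mathcal S_J^3$ satisfies*
$$\|x_\alpha^\delta-x\|_\infty\le L\big(1+\sqrt{1+2\Psi(x)}\,\big)\,\delta .$$

*Proof.* Comparison with $x$ bounds the squared misfit of $x_\alpha^\delta$ by $\delta^2(1+2\Psi(x))$. The triangle inequality and (6.1) give the claim. □

The exponent $\beta$ is not explicit. Moreover, the corollary concerns global minimizers, and we do not prove that the iteration of [21] reaches one.

Finally, the law $\varphi(p)=|p|^2$ shows that color images lie exactly on the boundary of the uniqueness theorem.

- **The dimension seven in (A2) cannot be lowered.** The quadratic polynomials in two variables satisfy (A1) and have dimension six. A smooth nonnegative ternary quartic has eight orthogonally inequivalent representations as a sum of three squares [19]. So Theorem 7 fails for almost every $x$ in this space.
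- **One variable is too few for three channels.** Take trigonometric polynomials of degree at most $M$. The generic fibers of $T$ have dimension at least $3(2M+1)-(4M+1)=2M+2$.
- **Two variables are too few for four channels.** Take trigonometric polynomials with frequencies in $\{-M,\dots,M\}^2$. The generic fibers have dimension at least $4(2M+1)^2-(4M+1)^2=8M+3$.

In the last two cases, the number of complete samples needed grows without bound as $M\to\infty$.
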